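# AGGREGATION OF CONTROLLED METASTABLE DIFFUSIONS: A COARSE MODEL FOR EVERY EXPONENTIAL TIMESCALE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard aggregate model of a singularly perturbed Markov decision process is built on fast blocks that are known and do not depend on the control. In a metastable system, the control can move the wells, remove them, and change the exponential order of the transitions between them. We derive an aggregate model for this situation. We consider a diffusion on a torus with small additive noise and Lipschitz drift and cost. Among its actions, the controller has a force of size at most $\theta$ in any direction. Nothing is assumed about the attractors. For discount rates of order $e^{-\lambda/\epsilon}$, we construct a finite recursion that does not involve the noise level $\epsilon$. Its output is an asymptotic lower bound on the optimal cost and, after a small increase of $\theta$, nearly an upper bound. It follows that, for each $\lambda\in(0,\infty]$ and all but countably many $\theta$, the value function converges almost everywhere, the recursion computes the limit under refinement, and hierarchical controls are asymptotically near optimal. Again outside countably many $\theta$, the optimal long-run average cost converges, and the optimal time to reach a regular target, observed at integer times, has a sharp exponential order. Examples show that the exceptional values of $\theta$ cannot be removed and that the limit can vary continuously with the timescale.

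**Key words.** stochastic control, metastability, aggregation, large deviations, singular perturbations, Markov state models

**AMS subject classifications.** 93E20, 60F10, 49L25, 90C40

## 1. Introduction

Many stochastic systems stay for long periods near a few configurations and move between them only rarely. The control of such systems is of interest in molecular dynamics [17, 20] and in manufacturing [19]. The usual approach is to replace each metastable set by one state of a coarse model. For finite Markov decision processes (MDPs), this is justified by singular perturbation theory; see [19] and, for perturbations of a more general form, [4]. Ho and Parpas [14] showed that the main computational value of the coarse model is that it no longer contains the small parameter. They also identified its main cost: a coarse action is an entire policy on a block.

One of the examples in [14] is a molecule whose motion is described by a discretized stochastic differential equation. Its control multiplies all rates by a bounded factor, so the blocks and their timescales are the same under every policy. A force acting on the molecule behaves differently. It changes the rates by exponentially large factors, and it decides which sets are metastable. There is then no given block structure to aggregate, and it is not clear that the value function has a limit at all.

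Existing results cover parts of this problem. Without control, the hierarchy of cycles of Freidlin and Wentzell [13] describes the exponential timescales, provided there are finitely many attractors and no ties between exponents. Finite chains are treated more generally in [5, 12], and solution-dependent diffusion coefficients in [11, 15]. With control, preventing escape from a single domain leads to a differential game against the noise [7, 8, 10]. Equilibrium selection is analyzed in [1] for quadratic control costs and finitely many hyperbolic equilibria. We know of no result that gives the limit of the value function for bounded controls in a general landscape. The difficulty is that the controller needs some rare events and must avoid others. The noise is then both a partner and an opponent, and the price of an unwanted transition depends on how hard it is to undo.

We solve this problem for diffusions on a torus with additive noise, when the controller can apply a force of size at most $\theta$ in every direction. We divide the state space into arbitrary cells of diameter at most $r$. A finite recursion, which does not involve $\epsilon$, assigns a number $\ell_i$ to each cell. We prove that, for $x$ in cell $i$ and a number $\delta=O(r)$,

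$$\limsup_{\epsilon\to0}v^{\theta+\delta}_\epsilon(x)-O(r)\ \le\ \ell_i\ \le\ \liminf_{\epsilon\to0}v^{\theta}_\epsilon(x),\tag{1.1}$$

where $v^\theta_\epsilon$ is the value function on a given exponential timescale. Convergence for all but countably many $\theta$ then follows from monotonicity in $\theta$. The idea of discarding countably many control ranges comes from the deterministic theory of control sets [6].

The drift need not be a gradient. It may have periodic orbits, chaotic sets, or infinitely many attractors, and ties between exponents are allowed. The upper bound in (1.1) is achieved by the optimal policy of a finite MDP whose number of actions is polynomial in the number of cells.

Section 2 defines the fine model and states the known results that we use. Section 3 constructs the coarse model. Sections 4 and 5 prove the two inequalities in (1.1). Section 6 contains the convergence theorems, and section 7 gives two examples.

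## 2. Controlled metastable diffusions

**2.1. The fine model.** The state space is a flat torus $\mathbb T^d$, and the dynamics are

$$dX_t=\big(b(X_t,a_t)+f_t\big)\,dt+dN_t,\qquad N_t=\sqrt{2\epsilon}\,W_t.\tag{2.1}$$

A *$\theta$-control* is a progressively measurable pair $(a_t,f_t)$ with $a_t\in\mathcal A$ and $|f_t|\le\theta$. It may be defined on any filtered probability space on which $W$ is a Brownian motion. For a discount rate $\rho>0$, the value function is

$$v_\epsilon^\theta(x)=\inf_{\theta\text{-controls}}\mathbb E_x\int_0^\infty\rho e^{-\rho t}G(X_t,a_t,f_t)\,dt.\tag{2.2}$$

We call (2.1)–(2.2) the *fine model*.

**2.2. Model assumptions.** The set $\mathcal A$ is a compact metric space, possibly a single point. The functions $b$ and $G$ are continuous, and $0\le G\le1$. Uniformly in $a$, the drift $b$ is $L$-Lipschitz in $x$, and $G$ is $L$-Lipschitz in each of $x$ and $f\in\mathbb R^d$.

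We fix a *timescale* $\lambda\in(0,\infty]$. Limits are taken along an arbitrary sequence of pairs $(\epsilon,\rho)$ with

$$\epsilon\to0,\qquad-\epsilon\log\rho\to\lambda.\tag{2.3}$$

We put $\beta=e^{-\rho}$, so that $\rho/(1-\beta)\to1$. For a nonnegative quantity $A$, the notation $A\preceq e^{c/\epsilon}$ means $\limsup\epsilon\log A\le c$.

**2.3. Known results.** Fix $\theta\ge0$. Let $\tilde F(x)$ be the convex hull of the vectors $(b(x,a)+f,\,G(x,a,f))$ with $a\in\mathcal A$ and $|f|\le\theta$. Let $F(x)$ be its projection on the first component. A *relaxed trajectory* with cost $c_1$ is a solution of $(\dot\gamma,\dot c)\in\tilde F(\gamma)$ on $[0,1]$ with $c_0=0$.

**(K1) Closure and relaxation** [3]. If $\dot y_k\in\tilde F(\gamma_k)$ almost everywhere, and $y_k\to y$ and $\gamma_k\to\gamma$ uniformly, then $\dot y\in\tilde F(\gamma)$. The same holds for $F$. For integrable $h$, every solution of $(\dot\gamma-h,\dot c)\in\tilde F(\gamma)$ is a uniform limit of solutions that have the same initial point and the same $h$ and are generated by ordinary open loop $\theta$-controls.

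**(K2) Large deviations** [13]. By Schilder's theorem, $N$ satisfies a large deviation principle with speed $1/\epsilon$ and rate $\frac14\int|\dot N|^2$. Define the remaining action of a path by

$$I_t(\gamma)=\frac14\int_t^1\operatorname{dist}\big(\dot\gamma_s,F(\gamma_s)\big)^2ds,$$

with $I_t=\infty$ if the path is not absolutely continuous. By weak compactness in $L^2$ and (K1), $I_t$ is lower semicontinuous and has compact level sets in $C([t,1];\mathbb T^d)$. For a closed set $\mathcal C$ of paths on $[t,1]$,

$$\sup\mathbb P\big(X|_{[t,1]}\in\mathcal C\big)\preceq\exp\Big(-\inf_{\mathcal C}I_t/\epsilon\Big),\tag{2.4}$$

where the supremum is over initial points and $\theta$-controls. To see this, consider the noise paths $N$ for which some $\gamma\in\mathcal C$ satisfies $\frac{d}{ds}(\gamma-N)\in F(\gamma)$. They form a closed set by (K1), their rate is at least $\inf_{\mathcal C}I_t$, and Schilder's theorem applies.

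**(K3) The risk-sensitive limit** [9, 10]. For a Lipschitz function $\hat g$, let

$$\Phi_\epsilon(t,x)=\inf_{\theta\text{-controls}}\mathbb E_{t,x}\,e^{\hat g(X_1)/\epsilon}.$$

Then $\Phi_\epsilon(t,X_t)$ is a continuous submartingale under every $\theta$-control. The infimum is attained by a measurable feedback, for which (2.1) is well posed [18]. The function $\epsilon\log\Phi_\epsilon$ converges uniformly on $[0,1]\times\mathbb T^d$ to the continuous viscosity solution of

$$\partial_t\varphi+|\nabla\varphi|^2+\min_{a\in\mathcal A}b(x,a)\cdot\nabla\varphi-\theta|\nabla\varphi|=0,\qquad\varphi(1,\cdot)=\hat g.\tag{2.5}$$

## 3. The coarse model

Partition $\mathbb T^d$ into nonempty Borel cells $\mathcal X_1,\dots,\mathcal X_n$ of diameter at most $r$. The partition need not be related to the dynamics. Let $\mathcal X_i^+$ be the closed $4r$-neighborhood of $\mathcal X_i$, and put

$$\delta=7(1+L)r,\qquad C_0=1+2L.$$

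A *path from $i$ to $j$* is a path on $[0,1]$ that starts in the closure of $\mathcal X_i$ and ends in the closure of $\mathcal X_j$.

**3.1. One-step quantities.** Let $g\in[0,\infty)^n$, and think of $e^{g_k/\epsilon}$ as a penalty for ending a step in cell $k$. Define

$$\hat g(y)=\min_k\Big\{g_k+\frac{\|g\|_\infty}{r}\operatorname{dist}(y,\mathcal X_k)\Big\}.$$

This function is Lipschitz and satisfies

$$\hat g\le g_k\ \text{ on }\mathcal X_k,\qquad\hat g(y)\ge\min\{g_k:\operatorname{dist}(y,\mathcal X_k)\le r\}.\tag{3.1}$$

Let $\varphi_g\ge0$ be the solution of (2.5). The *transfer exponent* is

$$R(i,j;g)=\min_{\gamma\text{ from }i\text{ to }j}\ \max_{0\le t\le1}\big[\varphi_g(t,\gamma_t)+I_t(\gamma)\big].\tag{3.2}$$

It is finite, and the minimum is attained by (K2).

The two roles of the noise appear in the two terms of (3.2). Suppose the controller tries repeatedly to follow $\gamma$. For each success, about $e^{I_t(\gamma)/\epsilon}$ attempts reach $\gamma_t$. Abandoning an attempt at that point has expected penalty $e^{\varphi_g(t,\gamma_t)/\epsilon}$.

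The *safe cost* $\kappa(i,j;g)$ is the smallest cost of a relaxed trajectory $\gamma$ from $i$ to $j$ such that $\varphi_g(t,\gamma_t)=0$ for all $t$. If there is no such trajectory, it is $+\infty$. Note that

$$\kappa(i,j;g)<\infty\quad\Longrightarrow\quad\kappa(i,j;g)\le1\ \text{ and }\ R(i,j;g)=0.\tag{3.3}$$

**3.2. Return exponents.** Let $Z\subset\{1,\dots,n\}$ be a set of cells whose values are already known. If an attempt from $i$ ends in $k$, the penalty should be the time needed to get from $k$ to $Z\cup\{i\}$, capped at the horizon. These times depend in turn on the transfer exponents. We resolve the circularity by $n$ iterations:

$$g^{0,i}=0,\qquad R^s(i,j)=R(i,j;g^{s,i}),$$

$$g^{s+1,i}_k=\min\Big\{\lambda,\ \min_{k=k_0,k_1,\dots,k_q}\ \max_{p<q}R^s(k_p,k_{p+1})\Big\}.\tag{3.4}$$

The inner minimum is over chains of cells with $k_q\in Z\cup\{i\}$, and a chain with $q=0$ has value zero. Thus $g^{s,i}_i=0$, and

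$$g^{s+1,i}_k\le\max\{R^s(k,j),\,g^{s+1,i}_j\}\quad\text{for all }i,j,k.\tag{3.5}$$

We write $R_Z(i,j)=R^n(i,j)$ and $\kappa_Z(i,j)=\kappa(i,j;g^{n,i})$.

**3.3. The labeling algorithm.** The algorithm assigns values to the cells in increasing order. Cycles of length one are allowed, and a cycle of minimum mean can be found by Karp's method [16].

**Algorithm 1.** Start with $Z=\emptyset$ and level $\bar\ell=0$. While some cell is outside $Z$, compute $R_Z$ and $\kappa_Z$ and perform one of the following steps.

- **(a)** If $R_Z(i,j)\le\lambda$ for some $i\notin Z$ and $j\in Z$, add $i$ to $Z$ with label $\ell_i=\bar\ell$.
- **(b)** Otherwise, find a cycle outside $Z$ whose mean $\kappa_Z$-cost $\mu$ is smallest. Replace $\bar\ell$ by $\max\{\bar\ell,\mu\}$, and add the cells of the cycle to $Z$ with label $\bar\ell$. If no cycle has finite cost, put $\mu=\bar\ell=1$ and add all remaining cells with label $1$.

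The algorithm solves $O(n^3)$ first order equations of the form (2.5), and none of its steps involves $\epsilon$. We write $\ell^\theta(x)=\ell_i$ for $x\in\mathcal X_i$.

## 4. Analysis of the lower bound

In this section we show that no $\theta$-control does asymptotically better than the labels. We begin with a single step.

**LEMMA 4.1.** *Fix $i$, $g$, and $\eta>0$, and let $J$ be the index of the cell containing $X_1$. There is $c>0$ such that, for small $\epsilon$ and uniformly over $X_0\in\mathcal X_i$ and over $\theta$-controls,*

$$\mathbb P(J=j)\le e^{-(R(i,j;g)-\eta)/\epsilon}\,\mathbb E e^{g_J/\epsilon}\quad\text{for all }j,\tag{4.1}$$

$$\mathbb P\Big(\int_0^1G\,dt<\kappa(i,J;g)-\eta\Big)\le o(1)+e^{-c/\epsilon}\,\mathbb E e^{g_J/\epsilon}.\tag{4.2}$$

*Proof.* Put $R=R(i,j;g)$ and $\eta'=\eta/5$. The paths from $i$ to $j$ with $I_0\le R+1$ form a compact set. For each such path $\gamma$, choose $t$ with $\varphi_g(t,\gamma_t)+I_t(\gamma)\ge R$. Then choose a radius $\iota>0$ so small that $I_t\ge I_t(\gamma)-\eta'$ on the closed $\iota$-ball around $\gamma|_{[t,1]}$, and $\varphi_g(t,\cdot)\ge\varphi_g(t,\gamma_t)-\eta'$ within distance $\iota$ of $\gamma_t$.

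Let $O$ be the open $\iota$-ball around $\gamma$, and let $p=\mathbb P(|X_t-\gamma_t|\le\iota)$. Conditioning at time $t$ and using (2.4), we get

$$\mathbb P(X\in O)\le p\,e^{-(I_t(\gamma)-2\eta')/\epsilon}.$$

By (3.1) and (K3),

$$\mathbb Ee^{g_J/\epsilon}\ge\mathbb E\Phi_\epsilon(t,X_t)\ge p\,e^{(\varphi_g(t,\gamma_t)-2\eta')/\epsilon}.$$

Hence $\mathbb P(X\in O)\le e^{-(R-4\eta')/\epsilon}\mathbb Ee^{g_J/\epsilon}$. Finitely many such balls cover the compact set. The remaining paths from $i$ to $j$ form a closed set on which $I_0\ge R+1$, so their probability is at most $e^{-R/\epsilon}$. Since $\mathbb Ee^{g_J/\epsilon}\ge1$, summing gives (4.1).

For (4.2), we claim that there is $c>0$ such that the event cannot occur when

$$\max_t|N_t|\le c\quad\text{and}\quad\max_t\varphi_g(t,X_t)\le2c.$$

Otherwise, take a sequence of counterexamples with $c\to0$ that all end in the same cell $j$. By the Arzelà–Ascoli theorem and (K1), a subsequence converges to a relaxed trajectory from $i$ to $j$ along which $\varphi_g=0$. Then $\kappa(i,j;g)$ is finite, and this trajectory has cost at most $\kappa(i,j;g)-\eta$, which is a contradiction.

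Now $\mathbb P(\max_t|N_t|>c)\to0$. By (K3) and Doob's inequality,

$$\mathbb P\big(\max_t\varphi_g(t,X_t)>2c\big)\le\mathbb P\big(\max_t\Phi_\epsilon(t,X_t)\ge e^{c/\epsilon}\big)\le e^{-c/\epsilon}\mathbb Ee^{g_J/\epsilon}.\qquad\square$$

The lemma also applies on each interval $[m,m+1]$, conditionally on the past. It says that a controller can make a difficult transfer, or pay less than the safe cost, only by accepting a large expected penalty. We next show that no controller can accept large penalties for long.

Fix $Z$ and start the process in a cell outside $Z$. Let $i_m$ be the index of the cell containing $X_m$, and let $\sigma$ be the first $m$ with $i_m\in Z$. For random variables $Y_m$, write

$$\langle Y_m\rangle=(1-\beta)\sum_{m\ge0}\beta^m\,\mathbb E[Y_m;\,m<\sigma].$$

For $u\in\mathbb R^n$, summation by parts applied to the sequence $\mathbb E u_{i_{m\wedge\sigma}}$ gives

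$$|\langle u_{i_{m+1}}-u_{i_m}\rangle|\le2(1-\beta)\|u\|_\infty.\tag{4.3}$$

**LEMMA 4.2.** *Uniformly over initial points and $\theta$-controls,*

$$\big\langle\exp\big(g^{n,i_m}_{i_{m+1}}/\epsilon\big)\big\rangle\preceq1.$$

*Proof.* Fix $\eta>0$ and put $\eta_s=4^{s-n}\eta$. Define vectors

$$z^{s,i}_k=e^{-\eta_s/\epsilon}\big(e^{g^{s,i}_k/\epsilon}-1\big),\qquad u^0=0,\qquad u^{s+1}=u^s+\sum_{i=1}^nz^{s+1,i}.$$

Consider one step from any point of any cell $i$ under any $\theta$-control, and write $\Delta u=\mathbb Eu_J-u_i$. We claim that, for small $\epsilon$,

$$1+\Delta u^s\ge e^{-\eta_s/\epsilon}\,\mathbb Ee^{g^{s,i}_J/\epsilon},\qquad s=0,\dots,n.\tag{4.4}$$

This is clear for $s=0$. If it holds for $s$, then (4.1) gives

$$\mathbb P(J=j)\,e^{R^s(i,j)/\epsilon}\le e^{2\eta_s/\epsilon}(1+\Delta u^s).$$

Take $i'\ne i$. A cell $j$ contributes negatively to $\Delta z^{s+1,i'}$ only if $g_j^{s+1,i'}<g_i^{s+1,i'}$. In that case (3.5) gives $g_i^{s+1,i'}\le R^s(i,j)$. Therefore

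$$\sum_{i'\ne i}\Delta z^{s+1,i'}\ge-n^2e^{(2\eta_s-\eta_{s+1})/\epsilon}(1+\Delta u^s)\ge-\tfrac12(1+\Delta u^s).$$

Since $g_i^{s+1,i}=0$, adding the term $i'=i$ yields

$$1+\Delta u^{s+1}\ge\tfrac12e^{-\eta_s/\epsilon}+e^{-\eta_{s+1}/\epsilon}\big(\mathbb Ee^{g_J^{s+1,i}/\epsilon}-1\big).$$

This proves (4.4) for $s+1$.

By (4.3) and (4.4), the quantity in the lemma is at most

$$e^{\eta/\epsilon}\big(1+2(1-\beta)\|u^n\|_\infty\big).$$

All the exponents $g_k^{s,i}$ are finite and at most $\lambda$, so (2.3) gives $(1-\beta)\|u^n\|_\infty\preceq1$. Since $\eta$ is arbitrary, the lemma follows. $\square$

**LEMMA 4.3.** *Let $Z'$ be a set of cells with $R_Z(i,j)>\lambda$ for all $i\notin Z$ and $j\in Z'$. Then, uniformly over initial points and $\theta$-controls,*

$$\sum_{m\ge0}\beta^m\,\mathbb P(m<\sigma,\ i_{m+1}\in Z')\to0.$$

*Proof.* If $\lambda=\infty$, then $Z'$ is empty. Otherwise, the finitely many exponents $R_Z(i,j)$ in question exceed $\lambda+2\eta$ for some $\eta>0$. By (4.1), the sum is at most

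$$(1-\beta)^{-1}e^{-(\lambda+\eta)/\epsilon}\big\langle\exp(g^{n,i_m}_{i_{m+1}}/\epsilon)\big\rangle.$$

This tends to zero by Lemma 4.2 and (2.3). $\square$

**THEOREM 4.4.** *Under the assumptions of section 2.2, for every $\theta\ge0$, every partition, and every cell $i$,*

$$\liminf\ \inf_{x\in\mathcal X_i}v_\epsilon^\theta(x)\ge\ell_i.$$

*Proof.* The label $\ell_i$ is the largest value of $\mu$ among the executions of step (b) that began with $i\notin Z$. Fix such an execution, with its $Z$ and $\mu$. It is enough to prove the bound with $\mu$ in place of $\ell_i$.

Step (a) was not available, so Lemma 4.3 applies with $Z'=Z$. Hence $\mathbb E\beta^\sigma\to0$, and $\langle1\rangle=1-\mathbb E\beta^\sigma\to1$.

Outside $Z$, the lengths $\kappa_Z-\mu$ have no negative cycle. There is therefore a vector $\psi$, independent of $\epsilon$, such that

$$\kappa_Z(k,j)+\psi_j-\psi_k\ge\mu\qquad(k,j\notin Z).$$

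Put $\psi=0$ on $Z$, and let $c_m=\int_m^{m+1}G\,dt$. Fix $\eta>0$. Let $B_m$ be the event that $i_{m+1}\in Z$ or $c_m<\kappa_Z(i_m,i_{m+1})-\eta$. Inequality (4.2) and Lemmas 4.2 and 4.3 give $\langle\mathbf 1_{B_m}\rangle\to0$. For $m<\sigma$,

$$c_m+\psi_{i_{m+1}}-\psi_{i_m}\ge\mu-\eta-(1+2\|\psi\|_\infty)\mathbf 1_{B_m}.$$

Averaging and using (4.3), we obtain $\langle c_m\rangle\ge\mu-\eta-o(1)$, uniformly. The cost in (2.2) is at least $\sum_m\rho\beta^{m+1}\mathbb Ec_m\ge\beta\langle c_m\rangle$. Letting $\eta\to0$ completes the proof. $\square$

## 5. A finite action space for the coarse model

We now construct controls that attain the labels, using the slightly larger force bound $\theta+\delta$. During each step, the extra force removes the dependence on the initial point. The resulting coarse process is therefore exactly Markov.

**5.1. Coarse actions.** The vector $\xi$ in the next lemma is zero except in section 6.2.

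**LEMMA 5.1.** *Fix $i$, $j$, $g$, a minimizer $\gamma$ of $R=R(i,j;g)$, and a vector $\xi$ with $|\xi|\le2r$. For each $x\in\mathcal X_i^+$ there are a $(\theta+\delta)$-control on $[0,1]$ starting at $x$, a success event $S$, and a random index $K$ with the following properties.*

(i) *The joint law of $\mathbf 1_S$ and $K$ does not depend on $x$, and $X_1\in\mathcal X_K^+$. On $S$ we have $K=j$ and $|X_1-\gamma_1-\xi|\le r$.*

(ii) *There is a number $R'$, with $R'<R$ if $R>0$ and $R'=0$ if $R=0$, such that*

$$\frac{1+\mathbb E[e^{g_K/\epsilon};S^c]}{\mathbb P(S)}\preceq e^{R'/\epsilon}.\tag{5.1}$$

(iii) *If $\kappa(i,j;g)<\infty$ and $\gamma$ attains it, the control can be chosen so that, for some $c>0$,*

$$\mathbb P(S^c)\le\mathbb E[e^{g_K/\epsilon};S^c]\preceq e^{-c/\epsilon},\qquad\mathbb E\int_0^1G\,dt\le\kappa(i,j;g)+C_0\delta+\mathbb P(S^c).\tag{5.2}$$

*Proof.* Write $I_t=I_t(\gamma)$, and choose $h$ with $\dot\gamma-h\in F(\gamma)$ and $I_t=\frac14\int_t^1|h|^2$. By (K1), there is an open loop $\theta$-control $(a,f)$ such that the solution of $\dot{\bar\gamma}=b(\bar\gamma,a)+f+h$ with $\bar\gamma_0=\gamma_0$ stays within $r/4$ of $\gamma$.

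Put $\omega=re^{-L}/4$. Let $t_1$ be the smallest $t\in[0,1]$ with $\int_t^1|h|\le\omega$. For a radius $\iota\in(0,\omega]$ chosen below, let $\tau$ be the first time at which

$$t\le t_1\ \text{ and }\ \Big|N_t-\int_0^th\Big|\ge\iota,\qquad\text{or}\qquad t>t_1\ \text{ and }\ |N_t-N_{t_1}|\ge\omega.$$

Let $S$ be the event that there is no such time in $[0,1]$. Thus the noise is asked to supply $h$ only up to time $t_1$. This is what makes $R'$ strictly smaller than $R$.

*Construction of the control.* Up to time $\tau$, let $Y$ solve (2.1) from $\gamma_0$ with the control $(a,f)$. On this interval $|N_t-\int_0^th|\le3\omega$. Gronwall's inequality gives $|Y_t-\bar\gamma_t|\le3r/4$, and so $|Y_t-\gamma_t|\le r$.

At time $\tau$, start a process $\tilde Y$ at the point $\gamma_\tau$, with the same noise and the optimal feedback of (K3). For $t\ge\tau$, put $Y_t=\tilde Y_t+Y_\tau-\gamma_\tau$. Finally, set

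$$X_t=Y_t+(1-t)(x-\gamma_0)+t\xi,$$

where $x-\gamma_0$ is represented by a vector of length at most $5r$.

At every time, $X$ differs from a $\theta$-controlled process, namely $Y$ or $\tilde Y$, by an offset of size at most $6r$ and speed at most $7r$. Hence $X$ solves (2.1) with the same $a_t$ as that process and a force changed by at most $7r+6Lr\le\delta$. The endpoint $X_1=Y_1+\xi$ does not depend on $x$.

On $S$ put $K=j$. On $S^c$, use (3.1) to choose $K$ with $\operatorname{dist}(\tilde Y_1,\mathcal X_K)\le r$ and $g_K\le\hat g(\tilde Y_1)$. Since $|X_1-\tilde Y_1|\le3r$ there, (i) holds. By (K3), on $S^c$ we have

$$\mathbb E[e^{g_K/\epsilon}\mid\mathcal F_\tau]\le\exp\big((\varphi_g(\tau,\gamma_\tau)+o(1))/\epsilon\big),\tag{5.3}$$

with a uniform error term.

*Failure after $t_1$.* The probability that $\max_{t\ge t_1}|N_t-N_{t_1}|\ge\omega$ is $\preceq e^{-c/\epsilon}$ for some $c>0$, and this event is independent of $\{\tau>t_1\}$. Thus $\mathbb P(S)=(1-o(1))\mathbb P(\tau>t_1)$. Along $\gamma$ we have $\varphi_g\le R$. By (5.3), failures after $t_1$ contribute $\preceq e^{(R-c)/\epsilon}$ to the left side of (5.1). If $t_1=0$, then $\mathbb P(S)\to1$, and (ii) holds with $R'=\max\{R-c,0\}$.

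*Failure before $t_1$.* Suppose $t_1>0$. Then $\int_{t_1}^1|h|=\omega$, so $\eta=I_{t_1}/4$ is positive. Divide $[0,t_1]$ into finitely many intervals on which $\varphi_g(t,\gamma_t)$ varies by at most $\eta$. By Schilder's theorem, we can choose $\iota$ so that, at the left endpoint $t$ of each interval,

$$\mathbb P(\tau\ge t)\preceq e^{-(I_0-I_t-\eta)/\epsilon}.$$

Schilder's lower bound gives

$$1/\mathbb P(S)\preceq e^{(I_0-I_{t_1})/\epsilon}\le e^{(R-4\eta)/\epsilon}.$$

By (5.3), failures in the interval that starts at $t$ contribute to (5.1) with exponent at most

$$\varphi_g(t,\gamma_t)+I_t-I_{t_1}+2\eta\le R-2\eta.$$

So (ii) holds with $R'=R-\min\{c,2\eta\}$.

*Safe trajectories.* In case (iii) we have $h=0$, $t_1=0$, and $R=0$. The first estimate in (5.2) was proved above. By (K1), we may choose $(a,f)$ so that the cost along $\bar\gamma$ is at most $\kappa(i,j;g)+r$. On $S$, the state is within $6r$ of $\bar\gamma$ and the force is within $\delta$ of $f$. The cost on $S$ is therefore at most $\kappa(i,j;g)+r+L(6r+\delta)\le\kappa(i,j;g)+C_0\delta$. $\square$

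We can now define the *coarse MDP*. Its states are $1,\dots,n$, and its discount factor is $\beta$. For each set $Z$ met in Algorithm 1, state $i$ has the following actions:

- For each $j$ and each $s\le n$, a *transfer*. This is the control of Lemma 5.1 for $(i,j,g^{s,i})$, and it is assigned the cost $\bar c=1$.
- For each $j$ with $\kappa_Z(i,j)<\infty$, a *safe move*. This is the control of Lemma 5.1(iii) for $(i,j,g^{n,i})$, and it is assigned the cost $\bar c=\min\{1,\kappa_Z(i,j)+C_0\delta+\mathbb P(S^c)\}$.

In both cases the next state is $K$. Each state has $O(n^3)$ actions. The value $w\in[0,1]^n$ of this MDP depends on $\epsilon$ and satisfies

$$w_i=\min_{\text{actions at }i}\big[(1-\beta)\bar c+\beta\,\mathbb Ew_K\big].\tag{5.4}$$

By Lemma 5.1(i), the actions can be executed one after another in the fine model. An optimal coarse policy thus defines a $(\theta+\delta)$-control, which we call the *hierarchical control*. From any $x\in\mathcal X_i^+$, its cost in (2.2) is at most $\rho w_i/(1-\beta)=w_i+o(1)$.

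**5.2. Performance of the hierarchical control.** The next lemma explains why $n$ iterations suffice in (3.4). A failed attempt is harmful only if it ends in a state of higher value, so the estimates can be proved from the highest state downward.

**LEMMA 5.2.** *Fix a set $Z$ met in Algorithm 1. Let $U\in[0,(1-\beta)^{-1}]^n$ be a vector, depending on $\epsilon$, that vanishes on $Z$ and satisfies $U_i\le1+\mathbb EU_K$ for every transfer at every state $i$. Then, for all $i,j,k$,*

$$(U_k-U_i)^+\preceq e^{g_k^{n,i}/\epsilon},\qquad(U_i-U_j)^+\preceq e^{R'/\epsilon},\tag{5.5}$$

*where $R'$ is the exponent of Lemma 5.1 for $(i,j,g^{n,i})$.*

*Proof.* There are finitely many orderings of the entries of $U$. By splitting into subsequences and renumbering, we may assume $U_1\ge\dots\ge U_n$.

For a transfer from $i$ to $j$, the inequality $U_i\le1+\mathbb EU_K$ implies

$$\mathbb P(S)(U_i-U_j)\le1+\mathbb E[(U_K-U_i)^+;S^c].\tag{5.6}$$

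We prove by induction on $s$ that

$$(U_k-U_i)^+\preceq e^{g_k^{s,i}/\epsilon}\quad\text{for all }k\text{ and all states }i\le s+1.\tag{5.7}$$

For $s=0$ the left side is zero. If (5.7) holds for $s$, then (5.6) and (5.1) give

$$(U_i-U_j)^+\preceq e^{R^s(i,j)/\epsilon}\quad\text{for all }j\text{ and all states }i\le s+1.\tag{5.8}$$

Now take $i\le s+2$ and any $k$. Follow an optimal chain in (3.4) from $k$, and stop at its first state with $U\le U_i$. Such a state exists because the chain ends in $Z\cup\{i\}$. Every earlier state has $U>U_i$, so its index is at most $s+1$. We can therefore sum (5.8) along this part of the chain. Together with $U\le(1-\beta)^{-1}$, which accounts for the cap $\lambda$, this proves (5.7) for $s+1$.

The case $s=n$ is the first bound in (5.5). The second follows from (5.6) and (5.1). $\square$

**THEOREM 5.3.** *Under the assumptions of section 2.2, for every $\theta\ge0$, every partition, and every cell $i$,*

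$$\limsup\ \sup_{x\in\mathcal X_i^+}v_\epsilon^{\theta+\delta}(x)\le\limsup w_i\le\ell_i+C_0\delta.$$

*The same bound holds for the cost of the hierarchical control.*

*Proof.* Only the second inequality remains to be shown. We use induction over the steps of Algorithm 1. Consider a step that starts with the set $Z$ and ends with the level $\bar\ell$. Fix $y>\bar\ell+C_0\delta$, and put

$$U_k=\frac{(w_k-y)^+}{1-\beta}.$$

By the induction hypothesis, $U$ vanishes on $Z$ for small $\epsilon$. By (5.4), every action at $i$ satisfies $w_i\le(1-\beta)+\mathbb Ew_K$, and hence $U_i\le1+\mathbb EU_K$. So Lemma 5.2 applies. It suffices to show that $\limsup w_i\le y$ for each newly labeled cell $i$.

*Step (a).* Here $U_j=0$ and $R_Z(i,j)\le\lambda$. Since $\lambda>0$, Lemma 5.1(ii) gives $R'<\lambda$. By (5.5) and (2.3),

$$(w_i-y)^+=(1-\beta)U_i\to0.$$

*Step (b).* If no cycle has finite cost, then $\bar\ell=1$ and there is nothing to prove. Otherwise, $R_Z$ vanishes on the edges of the chosen cycle, by (3.3). Summing (5.5) around the cycle gives $|U_i-U_j|\preceq1$ for any two of its states.

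Suppose that, along a subsequence, $w_i\ge y+\eta$ for some state $i$ of the cycle and some $\eta>0$. Since $(1-\beta)|U_i-U_j|\to0$, we then have $w_j>y$ on the whole cycle for small $\epsilon$. For the safe move along an edge $(i,j)$ of the cycle, (5.5) and (5.2) give

$$\frac{\mathbb Ew_K-w_j}{1-\beta}\le\mathbb E\big[(U_K-U_i)^++|U_i-U_j|;\,S^c\big]\to0.$$

By (5.4),

$$w_i\le(1-\beta)\big(\kappa_Z(i,j)+C_0\delta+o(1)\big)+\beta w_j.$$

Sum this over the cycle and divide by $1-\beta$. The mean of $w$ on the cycle is then at most $\mu+C_0\delta+o(1)$. This is eventually less than $y$, a contradiction. $\square$

## 6. Convergence analysis

Theorems 4.4 and 5.3 hold for every $\theta$. We now use monotonicity in $\theta$ to remove the gap between them.

**6.1. Discounted and average costs.**

**THEOREM 6.1.** *Let the assumptions of section 2.2 hold, and fix $\lambda\in(0,\infty]$. For every $\theta>0$ outside a countable set, there are a set $\Omega\subset\mathbb T^d$ of full measure and a function $v_0^\theta$ with the following properties at every $x\in\Omega$.*

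(i) *Along every sequence satisfying (2.3), and for all $x_\epsilon\to x$, we have $v_\epsilon^\theta(x_\epsilon)\to v_0^\theta(x)$.*

(ii) *For every sequence of partitions with $r\to0$, the labels satisfy $\ell^\theta(x)\to v_0^\theta(x)$.*

(iii) *Let $V_{\epsilon,r}(x)$ be the cost of the hierarchical control built from the coarse model for $\theta-\delta$. This is a $\theta$-control, and*

$$\lim_{r\to0}\ \limsup_{\epsilon\to0}\big(V_{\epsilon,r}(x)-v_\epsilon^\theta(x)\big)=0.$$

*Proof.* Let $\underline v(\theta,x)$ and $\overline v(\theta,x)$ be the smallest and largest limit points of $v_\epsilon^\theta(x_\epsilon)$ over all the sequences in (i). Both functions are nonincreasing in $\theta$. By a diagonal argument, they are respectively lower and upper semicontinuous in $x$.

Fix a partition, and take a sequence that attains $\underline v(\theta,x)$. After passing to a subsequence, its points lie in one cell $\mathcal X_i$. Then $\mathcal X_i^+$ is a neighborhood of $x$, and Theorems 4.4 and 5.3 give

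$$\overline v(\theta+\delta,x)\le\ell_i+C_0\delta\le\underline v(\theta,x)+C_0\delta.$$

Letting $r\to0$, we obtain

$$\overline v(\theta',x)\le\underline v(\theta,x)\qquad\text{whenever }\theta'>\theta.\tag{6.1}$$

The function $M(\theta)=\int\underline v(\theta,x)\,dx$ is monotone, so it has at most countably many discontinuities. Let $\theta>0$ be a point of continuity, and define

$$v^-(x)=\sup_{\theta'>\theta}\underline v(\theta',x),\qquad v^+(x)=\inf_{\theta'<\theta}\overline v(\theta',x).$$

Then $v^-\le\underline v(\theta,\cdot)\le\overline v(\theta,\cdot)\le v^+$. By monotone convergence and (6.1),

$$\int v^-=M(\theta+)=M(\theta-)\ge\int v^+.$$

Hence $\Omega=\{v^-=v^+\}$ has full measure. Let $v_0^\theta$ be the common value there. This proves (i).

Theorems 4.4 and 5.3 also give

$$\underline v(\theta+\delta,x)-C_0\delta\le\ell^\theta(x)\le\overline v(\theta,x),$$

$$\limsup_{\epsilon\to0}V_{\epsilon,r}(x)\le\ell^{\theta-\delta}(x)+C_0\delta\le\overline v(\theta-\delta,x)+C_0\delta.$$

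Since $V_{\epsilon,r}\ge v_\epsilon^\theta$, letting $r\to0$ proves (ii) and (iii). $\square$

In particular, the limit depends on the discount rate only through its exponent.

For fixed $\epsilon$, the function in (2.2) converges uniformly, as $\rho\to0$, to the optimal long-run average cost $\chi_\epsilon^\theta$ [2].

**COROLLARY 6.2.** *For all but countably many $\theta>0$, the limit $\lim_{\epsilon\to0}\chi_\epsilon^\theta$ exists. It equals the limit, as $r\to0$, of the minimum cycle mean of $\kappa_\emptyset$, computed with $\lambda=\infty$ and taken to be $1$ if no cycle has finite cost.*

*Proof.* Choose $\rho\le e^{-1/\epsilon^2}$ so small that $\|v_\epsilon^\theta-\chi_\epsilon^\theta\|_\infty\le\epsilon$, and apply Theorem 6.1 with $\lambda=\infty$. In this case Algorithm 1 executes step (b) once, and step (a) gives the same label to all remaining cells. $\square$

**6.2. Optimal transition times.** Let $B$ be a nonempty union of open balls of some fixed radius $r_0$. Let $\tau_B$ be the first integer $m\ge1$ with $X_m\in B$. For a fixed initial point $x$, put

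$$P_\epsilon^\theta(\lambda)=\sup_{\theta\text{-controls}}\mathbb P_x\big(\tau_B\le e^{\lambda/\epsilon}\big),\qquad0<\lambda<\infty.$$

Take $r<r_0$, and let $Z_B$ be the set of cells that meet $B$. Start with $Z=\emptyset$, and add a cell $i\notin Z$ whenever $R_Z(i,j)\le\lambda$ for some $j\in Z\cup Z_B$. Stop when no cell can be added. Let $\Lambda_r^\theta$ be the infimum of those $\lambda$ for which the cell of $x$ is added.

**THEOREM 6.3.** *Let the assumptions of section 2.2 hold, and fix $x$ and $B$ as above. For all but countably many $\theta>0$, the limit $\Lambda=\lim_{r\to0}\Lambda_r^\theta$ exists and is finite, and*

$$\lim_{\epsilon\to0}P_\epsilon^\theta(\lambda)=\begin{cases}0&\text{if }0<\lambda<\Lambda,\\1&\text{if }\lambda>\Lambda.\end{cases}$$

*Proof.* Fix $\lambda$, put $\rho=e^{-\lambda/\epsilon}$, and let $Z$ be the final set.

Suppose that the cell of $x$ is not in $Z$. On the event $\tau_B\le1/\rho$, there is an $m<\min\{\sigma,1/\rho\}$ with $i_{m+1}\in Z\cup Z_B$, and $\beta^m\ge e^{-1}$ for this $m$. Lemma 4.3 with $Z'=Z\cup Z_B$ gives $P_\epsilon^\theta(\lambda)\to0$.

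Suppose instead that the cell of $x$ is in $Z$. For a transfer to $j\in Z_B$, there is a closed ball of radius $r$ inside $B$ whose center is within $2r$ of $\gamma_1$. Choose $\xi$ so that $\gamma_1+\xi$ is this center. By Lemma 5.1(i), success then implies $X_1\in B$.

Form a coarse MDP from the ordinary transfers and these shifted transfers, for all the sets met in the construction of $Z$. Each action costs $1$, and success of a shifted transfer leads to an absorbing state of value zero. The argument for step (a) in Theorem 5.3 applies with any $y>0$. For a shifted transfer, use (5.6) with the value zero in place of $U_j$. We obtain $w_i\to0$ for all $i\in Z$. Under the hierarchical control, $1-\mathbb E\beta^{\tau_B}\le w_i$, and so $P_\epsilon^{\theta+\delta}(\lambda)\to1$.

Now define

$$\Lambda^+(\theta)=\inf\{\lambda>0:P_\epsilon^\theta(\lambda)\to1\},\qquad\Lambda^-(\theta)=\inf\{\lambda>0:P_\epsilon^\theta(\lambda)\not\to0\}.$$

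Both are finite, since under a constant control each step ends in $B$ with probability at least $e^{-C/\epsilon}$ for some $C$. The two cases above show that

$$\Lambda^+(\theta+\delta)\le\Lambda_r^\theta\le\Lambda^-(\theta)\le\Lambda^+(\theta).$$

At each point of continuity of the monotone function $\Lambda^+$, all four terms have the same limit as $r\to0$. Since $P_\epsilon^\theta(\lambda)$ is nondecreasing in $\lambda$, the theorem follows. $\square$

## 7. Examples

Both examples are on a circle, with $\mathcal A$ a single point, and can be solved directly.

**7.1. An exceptional force bound.** Fix any $\theta\ge0$. Choose $\Psi\ge0$ on $[0,1]$ with a Lipschitz derivative and $\Psi'(0)=\Psi'(1)=\theta$, vanishing only at $1/3$ and $2/3$. For small $y$, let

$$\Psi(\tfrac13+y)=y^2,\qquad\Psi(\tfrac23+y)=y^2\big(2+\sin\log\log(1/|y|)\big).$$

On the circle $[-1,1]$, let $b$ be odd with $b=\theta-\Psi'$ on $[0,1]$, and let $G(x)=|x|$. Put

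$$\chi=\frac{\int_0^1xe^{-\Psi/\epsilon}dx}{\int_0^1e^{-\Psi/\epsilon}dx},\qquad u'(x)=\frac{e^{\Psi(x)/\epsilon}}{\epsilon}\int_0^x(\chi-s)e^{-\Psi(s)/\epsilon}ds.$$

Then $u'\ge0$ on $[0,1]$, and $u'$ vanishes at both ends. The even extension of $u$ solves the average cost equation $\epsilon u''+bu'-\theta|u'|+G=\chi$. Hence $\chi_\epsilon^\theta=\chi$.

By Laplace's method, the ratio of the masses of $e^{-\Psi/\epsilon}$ near $2/3$ and near $1/3$ is

$$(2+\sin\log\log\epsilon^{-1/2})^{-1/2}+o(1).$$

So $\chi_\epsilon^\theta$ does not converge. Any prescribed $\theta$ can therefore be exceptional in Corollary 6.2, and in Theorem 6.1 with $\lambda=\infty$.

**7.2. A limit that varies continuously with the timescale.** On the circle $[-6,6]$, let $b$ be odd with $b(x)=\min\{x,2,6-x\}$ on $[0,6]$. Let $\theta=1$ and $G(x)=\min\{1,\big||x|-1\big|\}$. The controller can hold the state at any point of $(-1,1)$. Points closer to $\pm1$ are cheaper, but from them the process falls more easily into the deep and expensive well at $\pm6$. We claim that

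$$v_\epsilon^1(0)\to\sqrt{2\lambda}\qquad\text{for }0<\lambda<\tfrac12.\tag{7.1}$$

For the upper bound, take $0<y<1-\sqrt{2\lambda}$ and push toward $y$ with full force. The barrier for leaving $(-1,1)$ is $\int_y^1(1-s)\,ds=(1-y)^2/2>\lambda$. The process therefore stays near $y$ for almost all of the horizon, and the cost tends to $1-y$.

For the lower bound, take $1-\sqrt{2\lambda}<y<1$. Let $\zeta$ be even, with $\zeta(4)=0$, $\zeta'=0$ on $[0,y]$, and

$$\zeta'(x)=-\frac1\epsilon\int_y^x\exp\Big(-\frac1\epsilon\int_s^x(b-1)\Big)ds\quad\text{on }[y,4].$$

Then $\epsilon\zeta''+(b+f)\zeta'\le-\mathbf 1_{\{|x|>y\}}$ for all $|f|\le1$. By Itô's formula, under any control the expected time spent in $\{|x|>y\}$ before reaching $\pm4$ is at most

$$\zeta(0)\le16\,\epsilon^{-1}e^{(1-y)^2/(2\epsilon)}=o(1/\rho).$$

From $\pm4$, the barrier for returning to $[-2,2]$ is at least $2>\lambda$, and $G=1$ until the return. Thus $G\ge1-y$ for almost all of the horizon. Letting $y\to1-\sqrt{2\lambda}$ in both bounds proves (7.1).

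For an uncontrolled system with finitely many attractors and no ties, the limit is a step function of $\lambda$ [13]. Here the optimal operating point moves continuously with the horizon, and it is not an equilibrium of the uncontrolled drift. A coarse model built only on the wells of the uncontrolled system would miss it.

## 8. Discussion

We constructed a coarse model for metastable diffusions in which the control determines the metastable structure. Like the coarse model in [14], the recursion that computes its labels is free of the small parameter. It requires no prior knowledge of the blocks, and polynomially many coarse actions suffice. Two ingredients make this possible. The transfer exponent (3.2) accounts for wanted and unwanted rare events together. The recursion (3.4) prices the unwanted events in finitely many iterations, because only moves to states of higher value are harmful.

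The results have limitations. The upper bound uses additive noise and a force available in every direction, although that force may be arbitrarily weak. We do not identify the exceptional values of $\theta$, and we give no rate of convergence in $\epsilon$. The number of cells is of order $r^{-d}$, so the construction removes the dependence on the timescale separation but not the dependence on the dimension. Extensions to state-dependent noise and to underactuated systems remain open.

## REFERENCES

[1] A. Arapostathis, A. Biswas, and V. S. Borkar, *Controlled equilibrium selection in stochastically perturbed dynamics*, Ann. Probab., 46 (2018), pp. 2749–2799.

[2] M. Arisawa and P.-L. Lions, *On ergodic stochastic control*, Comm. Partial Differential Equations, 23 (1998), pp. 2187–2217.

[3] J.-P. Aubin and H. Frankowska, *Set-Valued Analysis*, Birkhäuser, Boston, 1990.

[4] K. Avrachenkov, J. Filar, V. Gaitsgory, and A. Stillman, *Singularly perturbed linear programs and Markov decision processes*, arXiv:1611.07388, 2016.

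[5] V. Betz and S. Le Roux, *Multi-scale metastable dynamics and the asymptotic stationary distribution of perturbed Markov chains*, arXiv:1412.6979, 2014.

[6] F. Colonius and W. Kliemann, *The Dynamics of Control*, Birkhäuser, Boston, 2000.

[7] P. Dupuis and H. J. Kushner, *Minimizing escape probabilities: A large deviations approach*, SIAM J. Control Optim., 27 (1989), pp. 432–445.

[8] P. Dupuis and W. M. McEneaney, *Risk-sensitive and robust escape criteria*, SIAM J. Control Optim., 35 (1997), pp. 2021–2049.

[9] W. H. Fleming and H. M. Soner, *Controlled Markov Processes and Viscosity Solutions*, 2nd ed., Springer, New York, 2006.

[10] W. H. Fleming and P. E. Souganidis, *PDE-viscosity solution approach to some problems of large deviations*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4), 13 (1986), pp. 171–192.

[11] M. Freidlin and L. Koralov, *Nonlinear stochastic perturbations of dynamical systems and quasi-linear parabolic PDE's with a small parameter*, Probab. Theory Related Fields, 147 (2010), pp. 273–301.

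[12] M. Freidlin and L. Koralov, *Metastable distributions of Markov chains with rare transitions*, arXiv:1607.07866, 2016.

[13] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed., Springer, Heidelberg, 2012.

[14] C. P. Ho and P. Parpas, *Singularly perturbed Markov decision processes: A multiresolution algorithm*, SIAM J. Control Optim., 52 (2014), pp. 3854–3886.

[15] H. Ishii and P. E. Souganidis, *Metastability for parabolic equations with drift: Part I*, Indiana Univ. Math. J., 64 (2015), pp. 875–913.

[16] R. M. Karp, *A characterization of the minimum cycle mean in a digraph*, Discrete Math., 23 (1978), pp. 309–311.

[17] C. Schütte, S. Winkelmann, and C. Hartmann, *Optimal control of molecular dynamics using Markov state models*, Math. Program. Ser. B, 134 (2012), pp. 259–282.

[18] A. Yu. Veretennikov, *On strong solutions and explicit formulas for solutions of stochastic integral equations*, Math. USSR-Sb., 39 (1981), pp. 387–403.

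[19] G. Yin and Q. Zhang, *Continuous-Time Markov Chains and Applications*, Springer, New York, 2013.

[20] W. Zhang, J. C. Latorre, G. A. Pavliotis, and C. Hartmann, *Optimal control of multiscale systems using reduced-order models*, arXiv:1406.3458, 2014.
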